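\documentclass[times,final]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{frontmatter}

\title{A Least-distortion Explicit Feature Map for Kernels and Metrics in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A kernel function describes the geometry of data without giving them coordinates. Exact coordinates for $N$ training points can be obtained from a square root of the kernel matrix. When the given distances are not Euclidean, or are only partly known, the best coordinates are given by a semidefinite program.
In this paper, we show that, up to a factor $1+\eps$ in each distance, such coordinates can be computed in time nearly linear in the size of the input. Given lower and upper bounds on $m$ pairwise distances that can be met in some Hilbert space, our randomized algorithm meets all of them up to this factor, in dimension $O(\eps^{-2}\log N)$ and in time $(m+N)(\eps^{-1}\log N)^{O(1)}$. The number of operations does not depend on any rank, condition number or ratio of distances.
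As a first application, we embed any $N$-point metric into Euclidean space with $1+\eps$ times the least possible distortion in nearly $N^2$ time. This is optimal up to logarithmic factors, and the best previous bound was nearly $N^3$. As a second application, we construct, for any kernel function, an explicit feature map that preserves all distances to the training data up to a factor $1+\eps$ and costs nearly $N$ operations per data point. Finally, we prove that computing any exact feature map of dimension $O(N)$ takes $\Omega(N^\omega)$ operations, where $\omega$ is the exponent of matrix multiplication.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}
Many learning problems are posed through pairwise comparisons of data, whereas most learning tools expect vectors. Kernel functions are the standard link between the two. A kernel function $k$ on an input space $X$ can be written as $k(x,z)=\langle\psi(x),\psi(z)\rangle_H$ for a mapping $\psi$ into a Hilbert space $H$. It therefore determines the distances
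\begin{equation}
d_k(x,z)^2=\|\psi(x)-\psi(z)\|^2=k(x,x)+k(z,z)-2k(x,z),
\end{equation}
although $\psi$ itself is usually not available.

Ghiasi-Shirazi and Qaraei \cite{GQ} argue for replacing $\psi$ by an explicit mapping, so that ordinary algorithms can be run on kernel data without modification. For training data $x_1,\dots,x_N$ with an invertible kernel matrix $K$, they use
\begin{equation}
\label{eq:exact}
\phi(z)=K^{-1/2}\,[k(x_1,z),\dots,k(x_N,z)]^T,
\end{equation}
which reproduces $k$ whenever one argument is a training point (see also \cite{Scholkopf1999,BBV}). This leaves open what an explicit mapping has to cost. The mapping (\ref{eq:exact}) needs a matrix square root, and then $N^2$ operations for each test point. The fastest known exact factorizations take $N^{\omega+o(1)}$ operations, where $\omega<2.372$ is the exponent of matrix multiplication \cite{Alman}; a recent preprint gives $\omega\le 9/4$ \cite{OpenAI}. Reading $K$ takes only $N^2$ operations.

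Cheaper mappings are known under additional assumptions. The Nystr\"om method \cite{Williams2001,Musco} is fast when the spectrum of $K$ decays quickly. Random Fourier features \cite{Rahimi2007,MSW} apply to translation-invariant kernels. The Johnson--Lindenstrauss lemma \cite{JL} shows that $O(\eps^{-2}\log N)$ features suffice to preserve all training distances up to a factor $1+\eps$, and terminal embeddings \cite{MMMR,NN} extend this to the distances between training and test data. Both of these constructions, however, start from coordinates.

The problem is harder when the distances do not come from a positive semidefinite kernel, as with edit distances or shortest paths. There is then nothing to factorize, and one looks for the feature map of least distortion. Linial, London and Rabinovich \cite{LLR} observed that it can be found by semidefinite programming. The fastest algorithm that we know of is due to Ovsiankin \cite[Corollary 5.3]{Ovsiankin} and takes $N^3$ time at fixed accuracy, up to logarithmic factors. Similar programs, with only some distances given, arise in sensor network localization \cite{SoYe} and in learning a kernel for kernel PCA \cite{Weinberger}.

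In this article, we solve these problems to relative accuracy $\eps$ in time nearly linear in the number of given distances. Throughout, $\tO(\cdot)$ hides a fixed power of $\eps^{-1}\log N$. Our main result, Theorem~\ref{thm:main}, satisfies any feasible system of $m$ upper and lower bounds on distances, each up to a factor $1+\eps$, in time $\tO(m+N)$. It gives a feature map of nearly least distortion for every metric in time $\tO(N^2)$. For every kernel function, it gives an approximate counterpart of (\ref{eq:exact}) with dimension $O(\eps^{-2}\log N)$, training time $\tO(N^2)$ and test time $\tO(N)$. We also prove that, unless $\omega=2$, no exact feature map of dimension $N^{1+o(1)}$ can be computed this fast.

Several of our tools are borrowed. Semidefinite programs with only diagonal constraints can be solved to additive accuracy in nearly linear time \cite{AroraKale,LeePadmanabhan}. Sparse linear descriptions of Lipschitz functions serve as preconditioners for the transshipment problem \cite{Sherman,Li,ASZ}. The new step is to apply such a description to mappings into a Hilbert space. This reduces all the distance constraints, at all scales and including the lower bounds, to a polylogarithmic number of diagonally constrained programs. The closest result to our lower bound is that of B\"urgisser, Karpinski and Lickteig \cite{BKL}, who showed that finding an orthogonal basis for a quadratic form is as hard as matrix multiplication. That problem concerns square factors, whereas a feature map may use additional dimensions.

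The paper is organized as follows. Section~\ref{sec:main} presents the algorithm. Section~\ref{sec:applications} applies it to metrics, to kernel functions with test data, and to kernel learning. Section~\ref{sec:exact} determines the cost of exact feature maps. The appendix proves the one classical optimization lemma that we need.

\section{The proposed explicit and low-dimensional feature mapping}
\label{sec:main}
Let $G$ be a simple graph with vertices $1,\dots,N$, where $N\ge2$, and with $m$ edges. Each edge $e=\{i,j\}$ carries two numbers $0\le\ell_e\le u_e$, with $u_e>0$. We call a mapping $f$ from the vertices to a Hilbert space \emph{feasible} if
\begin{equation}
\ell_e\le\|f(i)-f(j)\|\le u_e\qquad\text{for every edge } e=\{i,j\}.
\end{equation}

We count operations on real numbers. Arithmetic, comparisons, square roots, exponentials, logarithms, random choices, and evaluations of a kernel or a distance each have unit cost. We use the Johnson--Lindenstrauss lemma in the following form \cite{Achlioptas}. If $\Pi$ has $D$ rows and independent uniform entries $\pm D^{-1/2}$, which we call a \emph{random sign matrix}, then for every vector $v$ and $0<\xi<1$,
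\begin{equation}
\label{eq:JL}
\Pr\Big[\,\big|\|\Pi v\|^2-\|v\|^2\big|>\xi\|v\|^2\Big]\le 2e^{-D\xi^2/12}.
\end{equation}

\begin{theorem}
\label{thm:main}
Let $0<\eps<1$. There is a randomized algorithm that runs in time $O\big((m+N)\,\eps^{-7}\log^{26}(N/\eps)\big)$ and either reports failure or returns a mapping $\phi:\{1,\dots,N\}\to\R^D$, with $D=O(\eps^{-2}\log N)$, such that
\begin{equation}
\label{eq:goal}
\ell_e\le\|\phi(i)-\phi(j)\|\le(1+\eps)\,u_e\qquad\text{for every edge } e=\{i,j\}.
\end{equation}
If a feasible mapping exists, the probability of failure is at most $3N^{-3}$.
\end{theorem}

The algorithm repeatedly increases the weights of violated constraints and finds a mapping that satisfies their weighted average. Such a method is slow if a trial mapping can stretch a single edge by a large factor. We therefore first construct a family of mappings that contains every feasible mapping, stretches no edge by more than $O(\log N)$, and is parametrized by freely chosen unit vectors.

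For $q\in\R^M$ and a sequence $y=(y_1,\dots,y_M)$ of vectors in a Hilbert space, we write $q\cdot y=\sum_a q_ay_a$.

\subsection{Representing Lipschitz mappings by unit vectors}
The following construction uses the least-element lists of Cohen \cite{Cohen}. These lists encode the random trees of Fakcharoenphol, Rao and Talwar \cite{FRT}, as shown in \cite{Khan}. We fix one random order of the vertices and integrate over the random radius of these trees.

\begin{lemma}
\label{lem:rep}
Suppose that $G$ is connected, let $d$ be its shortest-path metric for the lengths $u_e$, and let $h=\lceil5\log_2N\rceil$. In time $O(m\log^2N)$ and with probability at least $1-N^{-3}$, one can compute vectors $r_1,\dots,r_N\in\R^M$, where $M\le4hN$ and each $r_i$ has at most $4h$ nonzero entries, with the following properties.
\begin{enumerate}
\item[(a)] $\|r_i-r_j\|_1\le26h\,d(i,j)$ for all $i,j$.
\item[(b)] If $f$ maps the vertices to a Hilbert space $H$ and $\|f(i)-f(j)\|\le d(i,j)$ for all $i,j$, then there are unit vectors $y_1,\dots,y_M\in H\oplus\R$ such that $f(i)-f(j)=(r_i-r_j)\cdot y$ for all $i,j$.
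\end{enumerate}
\end{lemma}

\begin{proof}
List the vertices in a uniformly random order $v_1,\dots,v_N$. Put $d_0(i)=\infty$ and
\[
d_t(i)=\min_{s\le t}d(i,v_s),\qquad I_i=\{t: d_t(i)<d_{t-1}(i)\}.
\]
Fix $i$ and rank the vertices by their distance from $i$, breaking ties in a fixed way. If $t\in I_i$, then $v_t$ ranks before all of $v_1,\dots,v_{t-1}$. The latter events are independent and have probabilities $1/t$. Hence $\mathbb{E}\,2^{|I_i|}\le\prod_{t\le N}(1+1/t)=N+1$. By Markov's inequality and a union bound, with probability at least $1-N^{-3}$ all the sets $I_i$ have at most $h$ elements. We abort if one of them grows larger.

If $t\in I_i$, then by the triangle inequality $t\in I_j$ for every vertex $j$ on a shortest path from $v_t$ to $i$. We can thus obtain $d_t$ from $d_{t-1}$ by running Dijkstra's algorithm from $v_t$ and scanning only the vertices whose labels decrease. Each vertex is scanned at most $h$ times in total, so this takes time $O(hm\log N)$.

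For $\tau>0$, let $c_\tau(i)$ be the first vertex in the random order whose distance from $i$ is at most $\tau$. Equivalently,
\[
c_\tau(i)=v_t\iff d_t(i)\le\tau<d_{t-1}(i).
\]
In particular, $c_\tau(i)=i$ for small $\tau$ and $c_\tau(i)=v_1$ for large $\tau$. The pair
\[
\pi_\tau(i)=\big(c_\tau(i),c_{2\tau}(i)\big)
\]
is a step function of $\tau$ with fewer than $2h$ steps. We introduce one coordinate for each pair $a=(v,v')$ with $v\ne v'$ that occurs as some $\pi_\tau(i)$, and we define
\begin{equation}
\lambda_a=3\inf\{\tau:\pi_\tau(i)=a\text{ for some } i\},\qquad
r_{ia}=\frac{\lambda_a}{\ln2}\int_0^\infty\mathbf 1[\pi_\tau(i)=a]\,\frac{d\tau}{\tau}.
\end{equation}
The integrals are finite because $v\neq v'$. All these numbers are obtained by sorting the at most $2hN$ steps. If $\pi_\tau(i)=(v,v')$, then $d(v,v')\le\tau+2\tau$. Therefore,
\begin{equation}
\label{eq:lambda}
d(v,v')\le\lambda_a\le3\tau\qquad\text{whenever }\pi_\tau(i)=a=(v,v').
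\end{equation}

To prove (a), let $B=\{\tau:c_\tau(i)\ne c_\tau(j)\}$. Suppose that $\tau\in B$ and that $c_\tau(i)=v_t$ comes before $c_\tau(j)$ in the order. Then $t\in I_i$ and
\[
d_t(i)\le\tau<d_t(j)\le d_t(i)+d(i,j).
\]
The other case is symmetric. Thus $B$ is covered by $2h$ intervals of length $d(i,j)$. The pairs $\pi_\tau(i)$ and $\pi_\tau(j)$ differ only if $\tau\in B$ or $2\tau\in B$, which is a set of measure at most $3h\,d(i,j)$. For such $\tau$, (\ref{eq:lambda}) gives
\[
\sum_a\lambda_a\big|\mathbf 1[\pi_\tau(i)=a]-\mathbf 1[\pi_\tau(j)=a]\big|\le6\tau.
\]
Integrating, we get $\|r_i-r_j\|_1\le18h\,d(i,j)/\ln2\le26h\,d(i,j)$.

To prove (b), put $y_a=(f(v)-f(v'))/\lambda_a$ for $a=(v,v')$. By (\ref{eq:lambda}), $\|y_a\|\le1$. Let $g(\tau)=f(c_\tau(i))$. For sufficiently small $\alpha>0$ and sufficiently large $\beta$,
\[
r_i\cdot y=\frac1{\ln2}\int_\alpha^\beta\big(g(\tau)-g(2\tau)\big)\frac{d\tau}{\tau}
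=\frac1{\ln2}\left(\int_\alpha^{2\alpha}-\int_\beta^{2\beta}\right)g(\tau)\frac{d\tau}{\tau}
=f(i)-f(v_1).
\]
Finally, $y_a$ is the average of the two unit vectors $(y_a,\pm\sqrt{1-\|y_a\|^2})$. We therefore replace each coordinate $r_{ia}$ by two coordinates equal to $r_{ia}/2$. This doubles the number of nonzero entries and does not change (a).
\end{proof}

\subsection{Fitting the unit vectors to all constraints}
A single quadratic constraint on unit vectors can be handled by the matrix multiplicative weights method. The next lemma is essentially known \cite{AroraKale,LeePadmanabhan,Brandao}, and we prove it in the appendix.

\begin{lemma}
\label{lem:one}
Let $\mu\in\R^M$ be a probability vector with positive entries, and let $W$ be a symmetric matrix with $\sum_b|W_{ab}|\le\mu_a$ for all $a$. Let $\theta\in\R$, $0<\gamma,\zeta\le1/2$ and $L=\log(M/(\gamma\zeta))$. Suppose that $\sum_{a,b}W_{ab}\langle y_a^*,y_b^*\rangle\ge\theta$ for some unit vectors $y^*_a$. Then, with probability at least $1-\zeta$, one can find unit vectors $y_a$ of dimension $O(\gamma^{-2}L)$ with
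\[
\sum_{a,b}W_{ab}\langle y_a,y_b\rangle\ge\theta-\gamma .
\]
The algorithm uses $O(\gamma^{-5}L^3)$ products of $W$ with a vector, and $O(M)$ further operations per product.
\end{lemma}

We call a function of unit vectors a \emph{normalized form} if it is given as
\[
Q(y)=\sum_lp_l\,\|q_l\cdot y\|^2,
\]
where $p$ is a probability vector and $\|q_l\|_1=1$ for all $l$. Its \emph{size} is the total number of nonzero entries of the vectors $q_l$. By the triangle inequality, $0\le Q(y)\le1$ for every choice of unit vectors. This uniform bound lets the ordinary multiplicative weights method \cite{AHK} pass from one constraint to many in few rounds.

\begin{lemma}
\label{lem:many}
Let $Q_1,\dots,Q_J$ be normalized forms of total size $s$, and let $0\le\alpha_c\le\beta_c\le1$ for $c=1,\dots,J$. Let $0<\gamma,\zeta\le1/2$ and $L=\log(JM/(\gamma\zeta))$. Suppose that some unit vectors $y^*$ satisfy $\alpha_c\le Q_c(y^*)\le\beta_c$ for all $c$. Then, in time $O((s+M)\gamma^{-7}L^4)$ and with probability at least $1-\zeta$, one can find unit vectors $y$ of dimension $O(\gamma^{-4}L^2)$ such that
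\[
\alpha_c-3\gamma\le Q_c(y)\le\beta_c+3\gamma\qquad\text{for all } c.
\]
\end{lemma}

\begin{proof}
Write $Q_c(y)=\sum_lp_{cl}\|q_{cl}\cdot y\|^2$. We may ignore the coordinates that occur in no $q_{cl}$. The $2J$ violations
\[
g_{c,-}(y)=\alpha_c-Q_c(y),\qquad g_{c,+}(y)=Q_c(y)-\beta_c
\]
take values in $[-1,1]$. We compute $y^1,\dots,y^T$ in $T=\lceil\gamma^{-2}\ln(2J)\rceil$ rounds. In round $t$, let $w$ be the probability vector with
\begin{equation}
\label{eq:weights}
w_{c,\pm}=\frac1{S_t}\exp\Big(\gamma\sum_{t'<t}g_{c,\pm}(y^{t'})\Big),
\end{equation}
where $S_t$ is the normalizing sum. The weighted violation is
\[
\sum_{c,\pm}w_{c,\pm}\,g_{c,\pm}(y)=\theta-\sum_{a,b}W_{ab}\langle y_a,y_b\rangle,
\]
where
\[
\theta=\sum_c(w_{c,-}\alpha_c-w_{c,+}\beta_c),\qquad
W=\sum_{c,l}(w_{c,-}-w_{c,+})\,p_{cl}\,q_{cl}q_{cl}^T.
\]
It is at most $0$ at $y^*$. The numbers
\[
\mu_a=\sum_{c,l}(w_{c,-}+w_{c,+})\,p_{cl}\,|(q_{cl})_a|
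\]
are positive, sum to $1$, and satisfy $\sum_b|W_{ab}|\le\mu_a$. Lemma~\ref{lem:one}, with failure probability $\zeta/T$, therefore gives unit vectors $y^t$ whose weighted violation is at most $\gamma$. A product with $W$ costs $O(s)$ operations in the above factored form, which gives the stated running time.

Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $S_{t+1}\le(1+2\gamma^2)S_t$. Also $S_1=2J$. Comparing one term of $S_{T+1}$ with the whole sum, we obtain
\[
\frac1T\sum_{t=1}^Tg_{c,\pm}(y^t)\le\frac{\ln(2J)+2\gamma^2T}{\gamma T}\le3\gamma .
\]
The concatenations $y_a=T^{-1/2}(y_a^1,\dots,y_a^T)$ are unit vectors, and they satisfy $Q_c(y)=\frac1T\sum_tQ_c(y^t)$. This proves the lemma.
\end{proof}

\subsection{Constructing the feature mapping}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $G$ is disconnected, we link its components in a tree by new edges with $\ell_e=0$ and $u_e=1$. Each component can be translated freely, so feasibility is not affected. We may thus assume that $G$ is connected.

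Compute $r_1,\dots,r_N$ by Lemma~\ref{lem:rep} and put $\nu_{ij}=\|r_i-r_j\|_1$. Applying (b) to $f=d(\cdot,j)$ shows that $\nu_{ij}\ge d(i,j)>0$ for $i\ne j$. For each edge $e=\{i,j\}$, define
\[
Q_e(y)=\frac{\|(r_i-r_j)\cdot y\|^2}{\nu_{ij}^2},\qquad
\alpha_e=\frac{\ell_e^2}{\nu_{ij}^2},\qquad
\beta_e=\min\Big\{1,\frac{u_e^2}{\nu_{ij}^2}\Big\}.
\]
Each $Q_e$ is a normalized form of size at most $8h$. A feasible mapping $f$ satisfies $\|f(i)-f(j)\|\le d(i,j)$ for all $i,j$. By (b), it provides unit vectors $y^*$ with $\alpha_e\le Q_e(y^*)\le\beta_e$ for all $e$. We apply Lemma~\ref{lem:many} with
\[
\gamma=\frac{\eps}{140\cdot26^2\,h^3},\qquad\zeta=N^{-3},
\]
and obtain unit vectors $y$ such that, for every edge,
\begin{equation}
\label{eq:additive}
\ell_e^2-3\gamma\nu_{ij}^2\le\|(r_i-r_j)\cdot y\|^2\le u_e^2+3\gamma\nu_{ij}^2 .
\end{equation}

To remove the additive error from the lower bounds, we append the vectors $r_i$ themselves as features:
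\begin{equation}
F(i)=\big(r_i\cdot y,\ \sqrt{32h\gamma}\;r_i\big).
\end{equation}
Since $r_i-r_j$ has at most $8h$ nonzero entries, all pairs $i,j$ satisfy
\begin{equation}
\label{eq:padding}
4\gamma\nu_{ij}^2\le32h\gamma\,\|r_i-r_j\|_2^2\le32h\gamma\,\nu_{ij}^2 .
\end{equation}
For an edge, (a) gives $\nu_{ij}\le26h\,u_e$. Adding (\ref{eq:additive}) and (\ref{eq:padding}), we get
\[
\ell_e^2\le\|F(i)-F(j)\|^2\le u_e^2+35h\gamma\,\nu_{ij}^2\le(1+\eps/4)\,u_e^2 .
\]

Finally, let $\phi(i)=(1-\eps/4)^{-1/2}\,\Pi F(i)$, where $\Pi$ is a random sign matrix with $O(\eps^{-2}\log N)$ rows. By (\ref{eq:JL}), with probability at least $1-N^{-3}$, this step decreases none of the $\binom N2$ distances and multiplies each squared distance by at most $(1+\eps/4)/(1-\eps/4)$. As $(1+\eps/4)^2/(1-\eps/4)\le(1+\eps)^2$, the mapping $\phi$ satisfies (\ref{eq:goal}).

The algorithm checks (\ref{eq:goal}) before returning $\phi$. It reports failure if this check fails, if some $\alpha_e$ exceeds $1$, or if a subroutine aborts or exceeds its time bound. On a feasible input this has probability at most $3N^{-3}$. The running time is dominated by Lemma~\ref{lem:many}, where $s+M=O(m\log N)$, $\gamma^{-1}=O(\eps^{-1}\log^3N)$ and $L=O(\log(N/\eps))$.
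\end{proof}

\section{Feature maps for metrics and kernels using the introduced algorithm}
\label{sec:applications}
We now apply Theorem~\ref{thm:main} in three settings. In the first, all distances are given but need not be Euclidean. In the second, they come from a kernel function, and the mapping must also handle test data. In the third, only some distances are given and the kernel is to be learned. In all three, $0<\eps<1$.

\subsection{The feature mapping of least distortion for an arbitrary metric}
For a metric $d$ on $N$ points, let $c_2(d)$ be the least $\Delta$ for which some mapping $f$ into a Hilbert space satisfies $d(i,j)\le\|f(i)-f(j)\|\le\Delta\,d(i,j)$ for all $i,j$. This number is called the Euclidean distortion of $d$. It equals $1$ for kernel distances, and it is $O(\log N)$ for every metric \cite{Bourgain}.

\begin{theorem}
\label{thm:metric}
Given any metric $d$ on $N$ points, one can compute, with probability $1-O(N^{-3})$, a mapping $\phi$ of dimension $O(\eps^{-2}\log N)$ such that
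\[
d(i,j)\le\|\phi(i)-\phi(j)\|\le(1+\eps)\,c_2(d)\,d(i,j)\qquad\text{for all } i,j.
\]
The algorithm uses $\tO(N^2)$ time and $\tO(N)$ working memory.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} with accuracy $\eps/3$ to the complete graph, with $\ell=d$ and $u=\Delta d$. Try $\Delta=(1+\eps/3)^t$ for $t=0,1,\dots$, until the bound of \cite{Bourgain} is passed, and return the first successful output. The first $\Delta\ge c_2(d)$ succeeds with probability at least $1-3N^{-3}$. The returned mapping then has distortion at most $(1+\eps/3)^2c_2(d)\le(1+\eps)c_2(d)$.

For the memory bound, note that $u$ is already a metric. Each list $I_i$ in Lemma~\ref{lem:rep} is therefore found by one scan over $v_1,\dots,v_N$. After that, we store only the vectors $r_i$, the outputs $y^t$ of the rounds of Lemma~\ref{lem:many}, and the working arrays of Lemma~\ref{lem:one} and of the final projection. These have total size $\tO(N)$. Whenever the data of an edge are needed, including its two weights (\ref{eq:weights}), we recompute them from the stored vectors and one evaluation of $d$, in time $\tO(1)$.
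\end{proof}

The exponent $2$ is optimal, even for kernel distances and for any fixed approximation factor. Take $0<\delta<1$, and let $K$ be the identity matrix with the two entries of one uniformly random pair $\{a,b\}$ changed to $1-\delta^2$. This pair has distance $\sqrt2\,\delta$, and all other pairs have distance $\sqrt2$. In any mapping of distortion less than $1/\delta$, the pair $\{a,b\}$ is the unique closest pair. An algorithm that reads $q$ entries of $K$ identifies it with probability at most $(q+1)/\binom N2$.

\subsection{Mapping the test data of an arbitrary kernel function}
Let $k$ be a positive semidefinite kernel function on $X$, and let $x_1,\dots,x_N$ be training data. After deleting repetitions, we may assume that they are distinct in the feature space. As with (\ref{eq:exact}), we ask for a guarantee on every pair that contains a training point. Given the training features from Theorem~\ref{thm:metric}, the extension to test data follows the minimax argument of \cite{MMMR,NN}, arranged so that it uses only kernel values.

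\begin{theorem}
\label{thm:kernel}
In $\tO(N^2)$ time and $\tO(N)$ memory, one can construct a mapping $\phi:X\to\R^D$ with $D=O(\eps^{-2}\log N)$ such that, with probability $1-O(N^{-3})$,
\begin{equation}
\label{eq:terminal}
\big|\,\|\phi(x_n)-\phi(z)\|^2-d_k(x_n,z)^2\big|\le\eps\,d_k(x_n,z)^2
\end{equation}
holds simultaneously for all $n$ and all $z\in X$. Evaluating $\phi(z)$ is deterministic and takes $N+1$ kernel evaluations and $O(N\eps^{-4}\log N)$ operations.
\end{theorem}

\begin{proof}
Put $\eta=\eps/50$ and $d_{nn'}=d_k(x_n,x_{n'})$. Theorem~\ref{thm:metric}, with accuracy $\eta^2/6$, gives vectors $g_1,\dots,g_N$ with
\begin{equation}
\label{eq:g}
d_{nn'}^2\le\|g_n-g_{n'}\|^2\le(1+\eta^2/2)\,d_{nn'}^2 .
\end{equation}
We use the following fact \cite{NN,Liaw}. If $C$ is the convex hull of at most $N^2$ unit vectors, then a random sign matrix $\Pi$ with $O(\eta^{-2}\log N)$ rows satisfies
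\begin{equation}
\label{eq:hull}
\big|\|\Pi v\|-\|v\|\big|\le\eta\qquad\text{for all } v\in C
\end{equation}
with probability at least $1-N^{-3}$. We take $C$ to be the convex hull of the vectors $(g_n-g_{n'})/\|g_n-g_{n'}\|$ for $n\ne n'$, which is a symmetric set, and we put $\phi(x_n)=(\Pi g_n,0)$. The rest of the proof uses only (\ref{eq:g}) and (\ref{eq:hull}).

Given $z$, let $x_o$ be a nearest training point and let $t=d_k(x_o,z)$. If $t=0$, put $\phi(z)=\phi(x_o)$. Otherwise, let $s_n=d_{on}^2+t^2$ and
\[
a_n=\frac{t}{s_n}\big(\psi(x_n)-\psi(x_o)\big),\qquad
b_n=\frac{t}{s_n}(g_n-g_o),\qquad
\beta_n=\frac{s_n-d_k(x_n,z)^2}{2s_n}.
\]
The vectors $b_n$ and the numbers $\beta_n$ can be computed, and $\beta_n$ is the inner product of $a_n$ with the unit vector $(\psi(z)-\psi(x_o))/t$. By polarization, (\ref{eq:g}) and $d_{nn'}^2\le2d_{on}^2+2d_{on'}^2$,
\[
|\langle a_n,a_{n'}\rangle-\langle b_n,b_{n'}\rangle|
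\le\frac{\eta^2}{4}\cdot\frac{3t^2(d_{on}^2+d_{on'}^2)}{s_ns_{n'}}\le\eta^2 .
\]
Let $\|\lambda\|_1\le1$. The squared norms of $\sum_n\lambda_na_n$ and $\sum_n\lambda_nb_n$ differ by at most $\eta^2$, so their norms differ by at most $\eta$. Moreover, $\|b_n\|\le(1+\eta)/2\le1$, so $\sum_n\lambda_nb_n\in C$. Hence
\[
\sum_n\lambda_n\beta_n\le\Big\|\sum_n\lambda_na_n\Big\|\le\Big\|\sum_n\lambda_n\Pi b_n\Big\|+2\eta .
\]
The minimax theorem now gives
\[
\min_{\|w\|\le1}\max_n|\beta_n-\langle w,\Pi b_n\rangle|
=\max_{\|\lambda\|_1\le1}\Big(\sum_n\lambda_n\beta_n-\Big\|\sum_n\lambda_n\Pi b_n\Big\|\Big)\le2\eta .
\]
Let $w^*$ attain this minimum.

We start from $w=0$. While some residual $\beta_n-\langle w,\Pi b_n\rangle$ exceeds $3\eta$ in absolute value, we let $\sigma$ be its sign, add $\eta\sigma\Pi b_n$ to $w$, and project $w$ onto the unit ball. Before such a step, $\sigma\langle w^*-w,\Pi b_n\rangle>\eta$. Also $\|\Pi b_n\|\le1$ by (\ref{eq:hull}). Each step therefore decreases $\|w-w^*\|^2$ by at least $\eta^2$. There are at most $\eta^{-2}$ steps, each of cost $O(ND)$. With the final $w$, we define
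\begin{equation}
\phi(z)=\Big(\Pi g_o+tw,\ t\sqrt{1-\|w\|^2}\Big).
\end{equation}
Then
\begin{align*}
\|\phi(x_n)-\phi(z)\|^2&=t^2+\|\Pi(g_n-g_o)\|^2-2s_n\langle w,\Pi b_n\rangle,\\
d_k(x_n,z)^2&=t^2+d_{on}^2-2s_n\beta_n .
\end{align*}
By (\ref{eq:g}) and (\ref{eq:hull}), the middle terms differ by at most $4\eta\,d_{on}^2$, which also settles the case $t=0$. The last terms differ by at most $6\eta s_n$. Since $x_o$ is nearest to $z$, we have $t\le d_k(x_n,z)$ and $d_{on}\le2d_k(x_n,z)$. The total error is thus at most $10\eta s_n\le50\eta\,d_k(x_n,z)^2$, which is (\ref{eq:terminal}).
\end{proof}

Kernel values can be recovered as well. Add the origin of $H$ to the training data and translate $\phi$ so that it maps this point to $0$. Polarization then gives
\[
|\langle\phi(x_n),\phi(z)\rangle-k(x_n,z)|\le\tfrac32\,\eps\,\big(k(x_n,x_n)+k(z,z)\big).
\]
Neither (\ref{eq:exact}) nor Theorem~\ref{thm:kernel} preserves the distance between two test points. When those distances matter, as in a visualization of test data, Theorem~\ref{thm:metric} can be applied to the training and test data together.

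\subsection{Learning the feature space for kernel PCA}
Maximum variance unfolding \cite{Weinberger} prescribes the distances between neighboring data points and looks for the feasible mapping with the largest variance
\[
\Var(f)=\frac1{N^2}\sum_{i<j}\|f(i)-f(j)\|^2 .
\]
PCA is then performed in the resulting feature space. Our algorithm handles this objective as one more constraint, without forming an $N\times N$ kernel matrix.

\begin{theorem}
\label{thm:mvu}
Suppose that $G$ is connected and that $f^*$ is a feasible mapping of largest variance. In time $\tO(m)$ and with probability $1-O(N^{-3})$, one can compute a mapping $\phi$ of dimension $O(\eps^{-2}\log N)$ that satisfies (\ref{eq:goal}) and $\Var(\phi)\ge(1-\eps)\Var(f^*)$.
\end{theorem}

\begin{proof}
Draw a multiset $E'$ of $O(\eps^{-2}N\log N)$ independent uniform pairs of distinct vertices, and let $\mathcal E(f)=\sum_{\{i,j\}\in E'}\|f(i)-f(j)\|^2$. The Laplacian of one random pair has norm $2$, and its mean is $\frac2{N-1}I$ on the vectors with sum zero. By the matrix Chernoff inequality \cite{Tropp}, with probability at least $1-N^{-3}$, the quantity $\mathcal E(f)$ is within a factor $1\pm\eps/2$ of a fixed multiple of $\Var(f)$, for all $f$.

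In the notation of the proof of Theorem~\ref{thm:main}, let $\nu^2=\sum_{\{i,j\}\in E'}\nu_{ij}^2$. Then
\[
Q_0(y)=\nu^{-2}\sum_{\{i,j\}\in E'}\|(r_i-r_j)\cdot y\|^2
\]
is a normalized form of size $\tO(N)$. For each multiple $\theta$ of $\gamma$ in $[0,1]$, we run the rest of that algorithm with the additional constraint $\theta\le Q_0\le1$. Among the successful outputs, we return the one with the largest $\mathcal E$.

By Lemma~\ref{lem:rep}(b), one of these runs has feasible constraints and $\theta\ge\mathcal E(f^*)/\nu^2-\gamma$. In that run, Lemma~\ref{lem:many} gives $\nu^2Q_0(y)\ge\mathcal E(f^*)-4\gamma\nu^2$. By (\ref{eq:padding}), the appended features add at least $4\gamma\nu^2$, and the final projection decreases no distance. Thus $\mathcal E(\phi)\ge\mathcal E(f^*)$, and so $\Var(\phi)\ge\frac{1-\eps/2}{1+\eps/2}\Var(f^*)\ge(1-\eps)\Var(f^*)$.
\end{proof}

\section{The cost of exact feature mappings}
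\label{sec:exact}
On the training data, an exact feature mapping of dimension $D$ is a matrix $\Phi\in\R^{D\times N}$ with $\Phi^T\Phi=K$. The mapping (\ref{eq:exact}) gives $\Phi=K^{1/2}$. There are many other choices, and one might hope that some of them, perhaps with a few times more features, are much cheaper to compute. Over the complex numbers this is true: stacking $(K+I)/2$ on $\sqrt{-1}\,(K-I)/2$ gives a factor with $2N$ rows in $O(N^2)$ operations. We show that real features allow no such shortcut.

\begin{theorem}
\label{thm:exact}
Suppose that an algorithm reads a symmetric $N\times N$ matrix $K$ and outputs a matrix $\Phi\in\R^{D\times N}$ after at most $T$ arithmetic operations, square roots, exponentials, logarithms and comparisons. If $\Phi^T\Phi=K$ for a set of inputs of positive Lebesgue measure, then
\[
T\ge\frac12\left\lfloor\frac{N^2}{8D}\right\rfloor^{\omega}.
\]
\end{theorem}

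By fixing the random choices, the same bound holds for randomized algorithms that succeed with positive probability on such a set.

We recall two definitions. A bilinear map has \emph{rank} at most $r$ if it is a sum of $r$ maps of the form $(X,Y)\mapsto\lambda(X)\lambda'(Y)C$, with linear forms $\lambda,\lambda'$ and a constant $C$. It has \emph{border rank} at most $r$ if it is a limit of maps of rank at most $r$. By Bini's theorem, the multiplication of two $B\times B$ matrices has border rank at least $B^\omega$; see \cite{Bini} and \cite[Chapters 15 and 20]{BCS}.

\begin{proof}
We first obtain a bilinear map of small rank, following Strassen \cite{Strassen}. By induction on the number of steps, almost all inputs are covered by countably many open balls, on each of which the algorithm follows a fixed branch and all computed values are analytic in $K$. Indeed, on such a ball, the operand of the next operation or sign test either vanishes identically or vanishes only on a relatively closed null set, which we remove. On one of these balls, $\Phi^T\Phi=K$ holds on a set of positive measure, and hence everywhere by analyticity. Let $K_0$ be its center. The ball contains invertible matrices, so $D\ge N$.

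Expand each computed value $g$ at the input $K_0+A$ as $g_0+g_1(A)+g_2(A)+\cdots$, where $g_p$ is homogeneous of degree $p$. For a product, a quotient, and an analytic function $\chi$ of one variable, we have
\begin{align*}
(fg)_2&=f_0g_2+g_0f_2+f_1g_1,\\
(f/g)_2&=\big(f_2-(f/g)_0\,g_2-(f/g)_1\,g_1\big)/g_0,\\
(\chi\circ g)_2&=\chi'(g_0)\,g_2+\tfrac12\chi''(g_0)\,g_1^2 .
\end{align*}
Each operation thus introduces at most one new product of two linear forms in $A$. All the quadratic parts lie in the span of $T$ such products.

Comparing terms of degrees one and two in $\Phi^T\Phi=K_0+A$ gives
\begin{align*}
\Phi_0^T\Phi_1(A)+\Phi_1(A)^T\Phi_0&=A,\\
\Phi_1(A)^T\Phi_1(A)&=-\Phi_0^T\Phi_2(A)-\Phi_2(A)^T\Phi_0 .
\end{align*}
By the first equation, the linear map $\Phi_1$ is injective. Its image $S\subseteq\R^{D\times N}$ has dimension $s=N(N+1)/2$. By the second equation, $X^TX$ is a combination of $T$ products of linear forms in $X\in S$, with constant matrix coefficients. Polarizing, we find that
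\[
\Gamma(X,Y)=X^TY+Y^TX
\]
has rank at most $2T$ on $S\times S$.

The subspace $S$ is chosen by the algorithm, so we next deform it into a subspace that visibly contains a matrix product. Let $\mathcal S$ be the family of all $s$-dimensional subspaces of $\R^{D\times N}$ on which $\Gamma$ has border rank at most $2T$. This family is closed under limits, as one sees by writing $\Gamma$ in convergent bases. It is also closed under right multiplication by an invertible matrix $R$, because $\Gamma(XR,YR)=R^T\Gamma(X,Y)R$.

Let $V_j\subseteq\R^D$ consist of the $j$-th columns of those matrices in $S$ whose first $j-1$ columns vanish. Then $\sum_j\dim V_j=s$, and lifting a basis of each $V_j$ gives a basis of $S$. Take $R=\diag(t,t^2,\dots,t^N)$. If $X$ is a basis matrix lifted from $V_j$, then as $t\to0$ the matrix $t^{-j}XR$ tends to $X$ with all columns but the $j$-th set to zero. Therefore the subspace
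\[
S(V_1,\dots,V_N)=\{X: X_{*,j}\in V_j\text{ for all } j\}
\]
belongs to $\mathcal S$.

Suppose that $i<j$ and $V_j\not\subseteq V_i$. In every matrix of this subspace, add $t$ times column $j$ to column $i$. The resulting pairs of columns $(i,j)$ are spanned by
\[
(v,0)\ \text{ for } v\in V_i,\qquad(0,v)\ \text{ for } v\in V_i\cap V_j,\qquad(v,v/t)\ \text{ for } v\in V',
\]
where $V'$ is a complement of $V_i\cap V_j$ in $V_j$. Letting $t\to\infty$, we see that we stay in $\mathcal S$ when $(V_i,V_j)$ is replaced by $(V_i+V_j,\,V_i\cap V_j)$. This replacement decreases the positive integer $\sum_jj\dim V_j$. After finitely many replacements, we therefore have $V_1\supseteq V_2\supseteq\dots\supseteq V_N$.

Let $B=\lfloor N^2/(8D)\rfloor$, so that $B\le N/8$. We may assume that $B\ge1$. From
\[
N^2/2\le s\le2BD+N\dim V_{2B}
\]
we get $\dim V_{2B}\ge N/4\ge B$. Since $V_{2B}$ is a real subspace, there is a matrix $U\in\R^{D\times B}$ with columns in $V_{2B}$ and $U^TU=I$. For any $B\times B$ matrices $P$ and $P'$, the block matrices
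\[
X=[\,UP^T,\ 0,\ 0\,],\qquad Y=[\,0,\ UP',\ 0\,]
\]
belong to $S(V_1,\dots,V_N)$, and the $(1,2)$ block of $\Gamma(X,Y)$ is $PP'$. Thus $B\times B$ matrix multiplication has border rank at most $2T$, and Bini's theorem gives $2T\ge B^\omega$.
\end{proof}

A block Cholesky factorization of a positive definite $K$ gives an exact mapping with $D=N$ in $N^{\omega+o(1)}$ operations. Hence the exponent of computing an exact feature mapping of dimension $N^{1+o(1)}$ is precisely $\omega$.

\section{Conclusions}
We showed that explicit features can be computed from pairwise distances in nearly the time needed to read those distances, provided that each distance may change by a factor $1+\eps$. For fixed $\eps$, the main consequences are the following.

\begin{enumerate}
\item The least-distortion Euclidean embedding of any finite metric can be approximated in nearly $N^2$ time and nearly $N$ memory, and the exponent $2$ is optimal.
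\item Every kernel function has an explicit feature map of logarithmic dimension that is accurate on all pairs containing a training point and costs nearly $N$ operations per data point.
\item When only $m$ distances are prescribed, the features can be found, and their variance nearly maximized, in nearly $m+N$ time.
\item Exact feature maps of dimension $O(N)$ have the same exponent as matrix multiplication, whichever factorization of the kernel matrix is used.
\end{enumerate}

These results are asymptotic and count operations on real numbers. We did not optimize the powers of $\log N$ and $1/\eps$, and they would have to be reduced considerably for the algorithm to be useful in practice.

\appendix
\section{Classical method for satisfying one constraint on unit vectors}
We prove Lemma~\ref{lem:one} by the matrix multiplicative weights method with random sketches \cite{AroraKale}, in the feasibility form used in \cite{Brandao}. The case $M=1$ is trivial, so let $M\ge2$. For matrices, we write $\langle A,B\rangle=\tr(A^TB)$.

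Call a symmetric matrix $A$ \emph{admissible} if $\sum_{a,b}|A_{ab}||x_a||x_b|\le\|x\|^2$ for all $x$. An admissible matrix has operator norm at most $1$. Diagonal matrices with entries in $[-1,1]$ are admissible. So is the matrix $\bar W$ with entries $W_{ab}/\sqrt{\mu_a\mu_b}$, because
\[
\sum_{a,b}|W_{ab}|\frac{|x_a||x_b|}{\sqrt{\mu_a\mu_b}}\le\sum_{a,b}|W_{ab}|\frac{x_a^2}{\mu_a}\le\|x\|^2 .
\]
The matrix $\Sigma$ with entries $\sqrt{\mu_a\mu_b}\,\langle y_a^*,y_b^*\rangle$ is positive semidefinite, has diagonal $\mu$, and satisfies $\langle\bar W,\Sigma\rangle\ge\theta$.

Put $\delta=\gamma/3$ and start from $Z=0$. In each round, let $\rho=e^Z/\tr e^Z$. As explained below, we compute a matrix $V$, with rows $v_a$ and Frobenius norm $1$, such that
\begin{equation}
\label{eq:sketch}
|\langle A,VV^T-\rho\rangle|\le\delta/2\qquad\text{for all admissible } A.
\end{equation}
If $\langle\bar W,VV^T\rangle<\theta-\delta$, we take $A=\bar W$. Otherwise, if $\sum_a|\mu_a-\|v_a\|^2|>\delta$, we take for $A$ the diagonal matrix of the signs of $\mu_a-\|v_a\|^2$. In these two cases, $\langle A,\Sigma-\rho\rangle\ge\delta/2$, and we replace $Z$ by $Z+\eta A$ with $\eta=\delta/4$. In the remaining case, we stop.

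To bound the number of rounds, consider
\[
\Psi(Z)=\ln\tr e^Z-\langle Z,\Sigma\rangle .
\]
We have $\Psi(0)=\ln M$, and $\Psi\ge0$ because $\ln\tr e^Z\ge\lambda_{\max}(Z)\ge\langle Z,\Sigma\rangle$. The Golden--Thompson inequality and $e^{\eta A}\preceq(1+\eta^2)I+\eta A$ give
\[
\tr e^{Z+\eta A}\le\tr(e^Ze^{\eta A})\le\big(1+\eta\langle A,\rho\rangle+\eta^2\big)\tr e^Z .
\]
Each update thus decreases $\Psi$ by at least $\eta\delta/2-\eta^2=\delta^2/16$. There are at most $16\delta^{-2}\ln M$ updates, and $\|Z\|\le\Lambda:=4\delta^{-1}\ln M$ throughout.

On stopping, we output $y_a=v_a/\|v_a\|$, or any unit vector if $v_a=0$. Let $x_a=\|v_a\|/\sqrt{\mu_a}$. Then
\[
\sum_{a,b}W_{ab}\,x_ax_b\,\langle y_a,y_b\rangle=\langle\bar W,VV^T\rangle\ge\theta-\delta .
\]
Since $x_ax_b$ lies between $x_a^2$ and $x_b^2$, deleting the factors $x_ax_b$ changes this sum by at most
\[
\sum_{a,b}|W_{ab}|\big(|x_a^2-1|+|x_b^2-1|\big)\le2\sum_a\big|\|v_a\|^2-\mu_a\big|\le2\delta .
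\]
The output therefore has value at least $\theta-\gamma$.

It remains to compute $V$. Let $\xi=\delta/28$, and let $P$ be the sum of the first $q=\lceil4\Lambda+\ln(1/\xi)\rceil$ terms of the Taylor series of $e^{Z/2}$. On each eigenvector of $Z$, the relative error of $P$ is at most $e^{\Lambda}(e\Lambda/(2q))^q\le\xi$. Hence $P^2-e^Z$ has trace norm at most $3\xi\tr e^Z$.

Let $V_0=P\,\Pi^T$, where $\Pi$ is a fresh random sign matrix with $\kappa=O(\gamma^{-2}L)$ rows. Apply (\ref{eq:JL}) to the sums and differences of the normalized rows $P_a/\|P_a\|$ of $P$. By polarization and a union bound, with probability at least $1-\zeta$ we have, in all rounds and for all $a,b$,
\[
|(V_0V_0^T)_{ab}-(P^2)_{ab}|\le\xi\,\|P_a\|\|P_b\| .
\]
For every admissible $A$, it follows that
\[
|\langle A,V_0V_0^T-e^Z\rangle|\le\xi\tr P^2+3\xi\tr e^Z\le7\xi\tr e^Z .
\]
Taking $A=I$ shows that $\|V_0\|_F^2/\tr e^Z$ is within $7\xi$ of $1$. Therefore $V=V_0/\|V_0\|_F$ satisfies (\ref{eq:sketch}), with error at most $14\xi=\delta/2$.

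The matrix $Z$ is always a multiple of $\bar W$ plus a diagonal matrix. We can thus compute $V_0$, without forming $P$, from $q\kappa$ products of $W$ with a vector and in memory $O(M\kappa)$. Over all rounds, this gives $O(\gamma^{-5}L^3)$ products. \qed

\begin{thebibliography}{99}

\bibitem{Achlioptas} D. Achlioptas, Database-friendly random projections: Johnson--Lindenstrauss with binary coins, J. Comput. Syst. Sci. 66 (2003).

\bibitem{Alman} J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou, More asymmetry yields faster matrix multiplication, SODA, 2025.

\bibitem{ASZ} A. Andoni, C. Stein, P. Zhong, Parallel approximate undirected shortest paths via low hop emulators, STOC, 2020.

\bibitem{AHK} S. Arora, E. Hazan, S. Kale, The multiplicative weights update method: a meta-algorithm and applications, Theory of Computing 8 (2012).

\bibitem{AroraKale} S. Arora, S. Kale, A combinatorial, primal-dual approach to semidefinite programs, STOC, 2007.

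\bibitem{BBV} M.-F. Balcan, A. Blum, S. Vempala, Kernels as features: on kernels, margins, and low-dimensional mappings, Machine Learning 65 (2006).

\bibitem{Bini} D. Bini, Relations between exact and approximate bilinear algorithms. Applications, Calcolo 17 (1980).

\bibitem{Bourgain} J. Bourgain, On Lipschitz embedding of finite metric spaces in Hilbert space, Israel J. Math. 52 (1985).

\bibitem{Brandao} F. G. S. L. Brand\~ao, R. Kueng, D. Stilck Fran\c{c}a, Faster quantum and classical SDP approximations for quadratic binary optimization, Quantum 6 (2022).

\bibitem{BCS} P. B\"urgisser, M. Clausen, M. A. Shokrollahi, Algebraic Complexity Theory, Springer, 1997.

\bibitem{BKL} P. B\"urgisser, M. Karpinski, T. Lickteig, Some computational problems of linear algebra as hard as matrix multiplication, Computational Complexity 1 (1991).

\bibitem{Cohen} E. Cohen, Size-estimation framework with applications to transitive closure and reachability, J. Comput. Syst. Sci. 55 (1997).

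\bibitem{FRT} J. Fakcharoenphol, S. Rao, K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, J. Comput. Syst. Sci. 69 (2004).

\bibitem{GQ} K. Ghiasi-Shirazi, M. Qaraei, An exact finite-dimensional explicit feature map for kernel functions, arXiv:2410.12635, 2024.

\bibitem{JL} W. B. Johnson, J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, Contemp. Math. 26 (1984).

\bibitem{Khan} M. Khan, F. Kuhn, D. Malkhi, G. Pandurangan, K. Talwar, Efficient distributed approximation algorithms via probabilistic tree embeddings, Distributed Computing 25 (2012).

\bibitem{LeePadmanabhan} Y. T. Lee, S. Padmanabhan, An $\widetilde O(m/\eps^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints, COLT, 2020.

\bibitem{Li} J. Li, Faster parallel algorithm for approximate shortest path, STOC, 2020.

\bibitem{Liaw} C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin, A simple tool for bounding the deviation of random matrices on geometric sets, Geometric Aspects of Functional Analysis, Springer, 2017.

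\bibitem{LLR} N. Linial, E. London, Y. Rabinovich, The geometry of graphs and some of its algorithmic applications, Combinatorica 15 (1995).

\bibitem{MMMR} S. Mahabadi, K. Makarychev, Y. Makarychev, I. Razenshteyn, Nonlinear dimension reduction via outer bi-Lipschitz extensions, STOC, 2018.

\bibitem{MSW} S. Mahabadi, S. Silwal, T. Wagner, Random Fourier features in near-linear time, arXiv:2610.14751, 2026.

\bibitem{Musco} C. Musco, C. Musco, Recursive sampling for the Nystr\"om method, NeurIPS, 2017.

\bibitem{NN} S. Narayanan, J. Nelson, Optimal terminal dimensionality reduction in Euclidean space, STOC, 2019.

\bibitem{OpenAI} OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, \url{github.com/openai/math}, 2026.

\bibitem{Ovsiankin} M. Ovsiankin, Computation and applications of Euclidean and normed representations of massive data, arXiv:2609.06329, 2026.

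\bibitem{Rahimi2007} A. Rahimi, B. Recht, Random features for large-scale kernel machines, NeurIPS, 2007.

\bibitem{Scholkopf1999} B. Sch\"olkopf, S. Mika, C. J. C. Burges, P. Knirsch, K.-R. M\"uller, G. R\"atsch, A. J. Smola, Input space versus feature space in kernel-based methods, IEEE Trans. Neural Networks 10 (1999).

\bibitem{Sherman} J. Sherman, Generalized preconditioning and undirected minimum-cost flow, SODA, 2017.

\bibitem{SoYe} A. M.-C. So, Y. Ye, Theory of semidefinite programming for sensor network localization, Math. Programming 109 (2007).

\bibitem{Strassen} V. Strassen, Vermeidung von Divisionen, J. Reine Angew. Math. 264 (1973).

\bibitem{Tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).

\bibitem{Weinberger} K. Q. Weinberger, F. Sha, L. K. Saul, Learning a kernel matrix for nonlinear dimensionality reduction, ICML, 2004.

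\bibitem{Williams2001} C. K. I. Williams, M. Seeger, Using the Nystr\"om method to speed up kernel machines, Advances in Neural Information Processing Systems 13, 2001.

\end{thebibliography}

\end{document}
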